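\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vc{\mathbf{c}}\def\vz{\mathbf{z}}
\def\E{\mathbb{E}}\def\ii{\mathrm{i}}\def\ee{\mathrm{e}}
\def\cE{\mathcal{E}}\def\cK{\mathcal{K}}\def\cI{\mathcal{I}}\def\cT{\mathcal{T}}
\def\Rc{R_{\mathrm c}}\def\Rn{R_{\mathrm n}}\def\syn{\mathrm{syn}}
\def\tr{\operatorname{tr}}\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}

\title{Three Nodes per Frequency, Plus Outliers:\\ What Weight Decay Selects in Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the global minimizers of the $L_2$ loss with ordinary weight decay for 2-layer quadratic networks that learn an Abelian group of large odd order $d$, such as addition modulo $d$. Below an explicit critical weight decay, every global minimizer is close to a sum of Fourier circuits with \emph{three} hidden nodes per frequency. The weights have squared norm $\Theta(d)$, and their squared distance to such a sum is $O(d^{2/3})$. The remainder is essential. It raises the optimal value by $\Theta(d^{2/3})$, and for most input tokens it contains an outlier weight of size $d^{1/3}$. A lookup table with one node per token attains both rates. The order-4 and order-6 circuits that Tian observed after training solve restricted problems: we prove that his three families are exactly the minimum-norm circuits under two nested sets of constraints. For every odd $d\ge659$, however, no zero-loss network made of single-frequency nodes has minimum norm. Finally, the three-node structure persists when only $n\gg d^{3/2}\sqrt{\log d}$ random pairs are observed, whereas for $n\ll d^{3/2}$ every global minimizer memorizes.
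\end{abstract}

\section{Introduction}
A network can fit a reasoning task by storing examples or by implementing an algorithm. A common explanation of why it ends up with the algorithm is that weight decay selects the most economical circuit \citep{varma}. To test this explanation, one needs to know what the most economical circuit is.

Modular addition is the standard place to ask. Networks trained on it grok \citep{power} and develop Fourier features \citep{nanda,gromov}. For 2-layer networks with quadratic activation and $L_2$ loss, \citet{tian} found a semi-ring structure on the weights and used it to compose exact solutions with 4 or 6 hidden nodes per frequency. About 95\% of the circuits in his trained networks factor as predicted, and nearly all of these fall into three explicit families. He also showed that weight decay prefers a solution to its ring multiples. This leaves two questions. What singles out those three families? And what does weight decay prefer among \emph{all} networks?

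In this work, we answer both. The starting point is that weight decay is itself a sum of Tian's \textbf{\emph{sum potentials}}. It therefore splits over frequencies even when the hidden nodes do not (Sec.~\ref{sec:setup}). We solve the resulting non-convex single-frequency problems at every width (Sec.~\ref{sec:single}). As three sets of constraints are imposed in turn, the optimal order goes from 3 to 4 to 6, and the optimizers of order 4 and 6 are precisely the three observed families (Theorem~\ref{thm:346}).

For the whole network, the order is 3. An order-3 circuit leaves an error that depends on one input token at a time. Removing this error with Fourier nodes costs $\Theta(d)$ in squared norm, while a lookup table removes it for $O(d^{2/3})$. We show that every global minimizer is close to a disjoint sum of order-3 circuits (Theorems~\ref{thm:rigid} and~\ref{thm:main}), that the cost $d^{2/3}$ cannot be improved, and that large token-specific weights are unavoidable. We then find, up to a factor $\sqrt{\log d}$, the sample size at which this structure appears (Theorem~\ref{thm:data}).

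To our knowledge, this is the first description of the global minimizers of this objective. Our results concern the objective and do not assert that gradient descent reaches its minimum.

\section{Related Works}
\textbf{Optimality of Fourier features}. \citet{morwani} prove that maximum-margin quadratic networks use one frequency per node when size is measured in the $L_{2,3}$ norm. That norm matches the cubic homogeneity of the network, which reduces the problem to a single node by duality. Ordinary weight decay instead induces a non-convex $\ell_{2/3}$ penalty on the nodes, as is known for tensor factorization \citep{lacroix}, and the number of nodes then matters. The closest work is \citet{tian}, from which we take the model, the sum potentials, the constraint sets and all the single-frequency circuits. He also observed order-3 circuits after deleting a term from the loss, and analyzed them when exactly three nodes are allowed. Our lower bounds hold at every width, and our main theorem concerns the unmodified loss. The order-3 circuit is a three-multiplication algorithm for complex numbers, which \citet{dailim} show to attain both the rank and the nuclear norm of that tensor.

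\textbf{Training dynamics}. \citet{kunin}, \citet{he} and \citet{he2} explain how nodes align with single frequencies or representations during training. Our results show that, for large $d$, exact alignment is incompatible with being a minimum-norm solution.

\textbf{Sample size}. \citet{varma} predict a critical dataset size at which generalizing becomes cheaper than memorizing. \citet{mohamadi} prove generalization bounds under $\ell_\infty$ control of the weights. \citet{tian2} shows that $O(d\log d)$ samples preserve Fourier features as local maxima of a single-node energy. The exponent $3/2$ that we obtain for global optimality is familiar from tensor completion, and we use a spectral device from that literature \citep{barak}.

\section{Weight Decay Decoupling for Abelian Groups}\label{sec:setup}
\textbf{Notation}. Throughout, $G$ is an Abelian group of odd order $d\ge3$, written additively. Its characters are $\phi_k$, with $\phi_0=1$ and $\phi_{-k}=\bar\phi_k$. Functions on $G$ carry the normalized inner product $\langle u,v\rangle=\E_g\,u(g)\bar v(g)$, and $P$ subtracts the mean. The centered one-hot vector of $g$ is $\Delta_g=d\,\mathbf 1_{\{g\}}-1=\sum_{k\ne0}\phi_k(g)\bar\phi_k$.

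\textbf{Problem Setup}. A network $\vz$ has $q\ge3$ hidden nodes, with arbitrary real weights $\va_j,\vb_j,\vc_j:G\to\mathbb R$. Its output, loss and squared norm are
\begin{gather*}
f(x,y)=\tfrac12\sum_j\big(\va_j(x)+\vb_j(y)\big)^2P\vc_j,\qquad L(\vz)=\E_{x,y}\|f(x,y)-\Delta_{x+y}\|^2,\\
\|\vz\|^2=\sum_j\big(\|\va_j\|^2+\|\vb_j\|^2+\|\vc_j\|^2\big).
\end{gather*}
The mean loss of \citet{tian} is $\ell=L/d$, which equals $1-1/d$ at $\vz=0$. Adding to $\ell$ a weight decay of $\lambda$ times the sum of all squared weights gives $\lambda d\,J_\eta$, where
\begin{equation}
J_\eta(\vz)=L(\vz)/\eta+\|\vz\|^2,\qquad \eta=\lambda d^2 .
\end{equation}
We allow $\eta=0$, with $0/0=0$ and $t/0=\infty$ for $t>0$. Minimizing $J_0$ means finding a zero-loss network of minimum norm.

\textbf{Slices}. Expand $\va_j=\sum_ka_{kj}\phi_k$, $\vb_j=\sum_kb_{kj}\phi_k$ and $\vc_j=\sum_kc_{kj}\bar\phi_k$. The \emph{slice} at frequency $k$ is the list of complex triples $\zeta_k=(a_{kj},b_{kj},c_{kj})_{j\le q}$. Thus $\zeta_{-k}=\bar\zeta_k$ and $\|\vz\|^2=\sum_k\|\zeta_k\|^2$, with the Euclidean norm on slices.

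\begin{definition}[Sum potentials and 0-sets, after \citealp{tian}]
Let $r_{k_1k_2k}=\sum_ja_{k_1j}b_{k_2j}c_{kj}$. For a slice $\zeta=(a_j,b_j,c_j)_j$, write $[abc]=\sum_ja_jb_jc_j$, $[\bar abc]=\sum_j\bar a_jb_jc_j$, and so on. Put
\[
\Rc=\{[\bar abc],[a\bar bc],[ab\bar c]\},\quad R_*=\{[aac],[bbc],[aa\bar c],[bb\bar c]\},\quad \Rn=\{[a\bar ac],[b\bar bc]\}.
\]
A slice has \emph{0-set} $R$ if every potential in $R$ vanishes on it.
\end{definition}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $e_{k_1k_2k}=r_{k_1k_2k}-\mathbb I(k_1=k_2=k)$ and $U_x=\E_yf(x,y)$. Then $L\ge\sum_{k_1,k_2,k\neq0}|e_{k_1k_2k}|^2+\E_x\|U_x\|^2$. Consequently
\[
J_\eta(\vz)\ge\sum_{k\ne0}F_\eta(\zeta_k)+\|\zeta_0\|^2+\frac{\E_x\|U_x\|^2}{\eta},\qquad
F_\eta(\zeta):=\frac{|1-[abc]|^2+\sum_{r\in\Rc}|r|^2}{\eta}+\|\zeta\|^2 .
\]
\end{lemma}
No alignment is assumed here: one node may take part in every slice.

\section{Optimal Solutions at a Single Frequency}\label{sec:single}
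The nodes of the ring product $\zeta*\zeta'$ are all entrywise products of a node of $\zeta$ with a node of $\zeta'$. With $\omega=\ee^{2\pi\ii/3}$ and parameters $\nu,\xi,\alpha,\beta$ of modulus one, Tian's building blocks are
\begin{gather*}
\vz_\nu=\{(1,1,1),(\nu,-\nu,-\bar\nu^2)\},\qquad \vz_\xi=\{(1,1,1),(\xi,-\ii\bar\xi,\ii)\},\\
\vz_{\syn,\alpha\beta}=\{(1,1,1),(\omega\alpha,\omega\bar\alpha,\omega),(\bar\omega\beta,\bar\omega\bar\beta,\bar\omega)\}.
\end{gather*}
The case $\alpha=\beta=1$ is denoted $\vz_\syn$. We call two slices \emph{equivalent} if they differ by zero nodes, a permutation of nodes, sign changes $(a_j,b_j)\to(-a_j,-b_j)$, and ring multiplication by a single node whose entries have modulus one and product one.

\begin{definition}[Triad]
A \emph{triad of strength $s$} is a slice whose nonzero nodes are, in some order,
\[
(s/3)^{1/3}\,\omega^j\,(\pm a_0,\pm b_0,\pm c_0),\qquad j=0,1,2,
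\]
where $|a_0|=|b_0|=|c_0|=a_0b_0c_0=1$ and the three signs in each node have product $+1$.
\end{definition}

\begin{theorem}[Why the orders are 3, 4 and 6]\label{thm:346}
Let a slice $\zeta$ of any width have $[abc]=1$ and one of the 0-sets below. Then $\|\zeta\|^2\ge3m^{1/3}$, and equality holds exactly in the listed cases.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
0-set & $m$ & minimizers\\\midrule
$\Rc$ & 3 & triads of strength 1\\
$\Rc\cup R_*$ & 4 & $4^{1/3}\zeta$ is equivalent to some $\vz_{\nu=\ii}*\vz_\xi$\\
$\Rc\cup R_*\cup\Rn$ & 6 & $6^{1/3}\zeta$ is equivalent to some $\vz_\nu*\vz_\syn$ or $\vz_{\nu=\ii}*\vz_{\syn,\alpha\beta}$\\\bottomrule
\end{tabular}
\end{center}
\end{theorem}
The product form is a conclusion of the theorem. In the last two rows, equality forces the nodes to define an orthonormal product basis of $\mathbb C^2\otimes\mathbb C^2$ or $\mathbb C^2\otimes\mathbb C^3$.

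The first row extends to positive weight decay. Define
\[
g_\eta(s)=\frac{(1-s)^2}{\eta}+3^{4/3}s^{2/3},\qquad \Phi(\eta)=\min_{s\ge0}g_\eta(s),\qquad \eta_*=48^{-1/3}.
\]
For $0\le\eta<\eta_*$, let $s_\eta\in(\frac12,1]$ solve $(1-s)s^{1/3}=3^{1/3}\eta$, and let $\cT_\eta$ be the set of triads of strength $s_\eta$. From now on we fix $\eta_0\in(0,\eta_*)$. The positive constants $C,\kappa,d_0$, and those implicit in $O(\cdot)$, depend only on $\eta_0$. In particular they do not depend on the width.

\begin{theorem}[Triads are stable minimizers]\label{thm:triad}
We have $\min F_\eta=\Phi(\eta)$. If $\eta\ge\eta_*$, then $\Phi(\eta)=1/\eta$, and for $\eta>\eta_*$ the only minimizer is $0$. If $0\le\eta\le\eta_0$, then $F_\eta=\Phi(\eta)$ on $\cT_\eta$, and every slice satisfies
\[
F_\eta(\zeta)\ge\Phi(\eta)+\kappa\operatorname{dist}(\zeta,\cT_\eta)^2 .
\]
\end{theorem}

\section{Composing Global Minimizers}\label{sec:global}
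\textbf{From slices to networks}. Theorem~\ref{thm:triad} alone would allow different frequencies to share nodes. The cross terms of the loss rule this out.

\begin{definition}[Skeleton]
Let $\cK=-\cK$ be a set of nonzero frequencies. A \emph{skeleton} on $\cK$ is a network whose slices lie in $\cT_\eta$ for $k\in\cK$ and vanish otherwise, and in which distinct pairs $\{k,-k\}$ use disjoint nodes.
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $0\le\eta\le\eta_0$. Every network $\vz$ has nonnegative \emph{excess} $\cE=J_\eta(\vz)-(d-1)\Phi(\eta)$. Moreover, there is a skeleton $\vz^\circ$ on some $\cK$ with
\[
d-1-|\cK|\le C\cE,\qquad\|\vz-\vz^\circ\|^2\le C\cE .
\]
\end{theorem}
\underline{\emph{Remarks}}. The proof also applies to the gated network $f=\sum_j\va_j(x)\vb_j(y)P\vc_j$, for which a skeleton on all nonzero frequencies has $\cE=0$. So for every odd $d$ and $q\ge3(d-1)/2$, those skeletons are exactly its global minimizers.

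\textbf{Repairing the skeleton}. With quadratic activation, a skeleton alone does not compute the target. Place $(s/3)^{1/3}\vz_\syn$ on each pair $\{k,-k\}$. Then $\sum_j\va_j(x)\vb_j(y)\vc_j=s\Delta_{x+y}$, and since $\va_j=\vb_j$,
\[
f(x,y)=s\big(\Delta_{x+y}+\tfrac12\Delta_{2x}+\tfrac12\Delta_{2y}\big).
\]
The two unwanted terms can be looked up. For each $g\in G$, add the nodes
\[
(\sqrt2\,t\Delta_g,\ 0,\ -t\Delta_{2g})\quad\text{and}\quad(0,\ \sqrt2\,t\Delta_g,\ -t\Delta_{2g}),\qquad t^3=\frac{s}{2d(d-2)}.
\]
We have $\Delta_g(x)^2=d(d-2)\mathbb I(x=g)+1$ and $\sum_g\Delta_{2g}=0$, so these nodes output $-\frac s2(\Delta_{2x}+\Delta_{2y})$. Each has squared norm $3t^2(d-1)$. The resulting network $\vz_{F3L}$ has fewer than $4d$ nodes, and
\begin{equation}\label{eq:hybrid}
f(x,y)=s\Delta_{x+y},\qquad \|\vz_{F3L}\|^2=3(d-1)s^{2/3}\Big[3^{1/3}+\Big(\frac{2d}{(d-2)^2}\Big)^{1/3}\Big].
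\end{equation}
For $s=s_\eta$, its excess is $O(d^{2/3})$ and its largest weights have size $d^{1/3}$. Our main result shows that every global minimizer has these features.

\begin{theorem}[Global minimizers]\label{thm:main}
If $\eta>\eta_*$, the only global minimizer of $J_\eta$ is $0$. If $0\le\eta\le\eta_0$, $d\ge d_0$ and $q\ge4d$, then every global minimizer $\vz$ satisfies the following.
\begin{enumerate}
\item[(a)] \emph{Value.} $\kappa d^{2/3}\le J_\eta(\vz)-(d-1)\Phi(\eta)\le Cd^{2/3}$, and $\ell(\vz)=(1-s_\eta)^2+O(d^{-1/6})$.
\item[(b)] \emph{Three nodes per frequency.} $\|\vz-\vz^\circ\|^2\le Cd^{2/3}$ for a skeleton $\vz^\circ$ on all but $Cd^{2/3}$ frequencies.
\item[(c)] \emph{Outliers.} Fix $\epsilon\in(0,1)$. If $d$ is also large in terms of $\epsilon$, then all but $\epsilon d$ tokens $x$ satisfy
\[
\kappa\epsilon\,d^{1/3}\le\max_j|\va_j(x)|\le C\epsilon^{-1/2}d^{1/3},
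\]
and likewise for $\vb_j$. In contrast, every weight of a skeleton has absolute value below $2$.
\item[(d)] \emph{The outliers are needed.} If $\eta=0$, clipping all $\va_j(x)$ to $[-\kappa d^{1/3},\kappa d^{1/3}]$ raises $\ell$ from $0$ to at least $\kappa$.
\end{enumerate}
\end{theorem}
By (a), the collapse at $\lambda d^2=48^{-1/3}$ is discontinuous: in the limit $d\to\infty$, the loss of the minimizer jumps from $1/4$ to $1$.

\textbf{Purely Fourier solutions}. Call a network \emph{aligned} if for each node there is a $k\ne0$ with $\va_j,\vb_j\in\operatorname{span}(\phi_k,\phi_{-k})$. The output weights are unrestricted. This class contains Tian's order-6 solution $\vz_{F6}$ and his mixed solution $\vz_{F4/6}$.

\begin{corollary}[Order 4 is optimal among aligned networks]\label{co:aligned}
Let $q\ge4d$. The least squared norm of an aligned zero-loss network lies between $3\cdot4^{1/3}(d-1)$ and $3\cdot4^{1/3}(d-1)+O(d^{1/3})$. For every odd $d\ge659$, no minimizer of $J_0$ is aligned.
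\end{corollary}

\begin{center}
\begin{tabular}{lll}
\toprule
Zero-loss solution & $\|\vz\|^2/(d-1)$ & Optimal among\\\midrule
Perfect memorization \citep{tian} & $3d^{2/3}$ & \\
Order 6 & $3\cdot6^{1/3}\approx5.45$ & networks with 0-set $\Rc\cup R_*\cup\Rn$\\
Order 4 with a bias correction & $\to3\cdot4^{1/3}\approx4.76$ & aligned networks, as $d\to\infty$\\
Order 3 with a lookup table & $\to3\cdot3^{1/3}\approx4.33$ & all networks, as $d\to\infty$\\\bottomrule
\end{tabular}
\end{center}

\section{Training on Part of the Table}
Let the training set $\Omega$ contain each pair $(x,y)$ independently with probability $p=p(d)$. Put $n=pd^2$ and $w_{xy}=\mathbb I((x,y)\in\Omega)/p$. The training loss and objective are
\[
\hat L=\E_{x,y}\,w_{xy}\|f(x,y)-\Delta_{x+y}\|^2,\qquad \hat J_\eta=\hat L/\eta+\|\vz\|^2 .
\]

\begin{theorem}[Critical sample size]\label{thm:data}
Fix $0\le\eta\le\eta_0$ and let $d\to\infty$. With probability tending to one:
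\begin{enumerate}
\item[(a)] If $n/(d^{3/2}\sqrt{\log d})\to\infty$ and $q\ge4d$, then every global minimizer of $\hat J_\eta$ is within squared distance $o(d)$ of a skeleton on $d-o(d)$ frequencies.
\item[(b)] If $n/d^{3/2}\to0$ and $q\ge2|\Omega|$, then every global minimizer has $\|\vz\|^2=o(d)$, training loss $\hat L/d=o(1)$, and population loss $\ell\ge1-o(1)$.
\end{enumerate}
\end{theorem}
Part (a) describes the weights. It does not bound the test error, to which the remainder also contributes.

\section{Comparison with Reported Experiments}
We ran no new experiments. Table~2 of \citet{tian} sorts trained circuits into the families $\vz_{\nu=\ii}*\vz_\xi$, $\vz_{\nu=\ii}*\vz_{\syn,\alpha\beta}$ and $\vz_\nu*\vz_\syn$, which cover more than 97\% of the factorable ones. This is the complete list of minimizers in the last two rows of Theorem~\ref{thm:346}. The share of order 4 there is 47\%, 73\% and 83\% for $d=23,71,127$, in line with Corollary~\ref{co:aligned}. All three sizes lie below the point at which $\vz_{F3L}$ overtakes the aligned lower bound.

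\section{Conclusion and future work}
For large groups of odd order, weight decay selects three Fourier nodes per frequency together with a smaller correction that contains token-specific outliers. The circuits of order 4 and 6 are the optimal ones when each frequency must cancel its own errors.

\textbf{Training dynamics}. We have not shown whether gradient descent reaches these minimizers or stays near an aligned solution. Theorem~\ref{thm:main}(c) gives a simple test of this for large $d$.

\textbf{The correction term}. The constant in front of $d^{2/3}$ remains open, as does the exact form of the correction. We do not claim that the lookup table in $\vz_{F3L}$ or the number 659 is optimal.

\textbf{Other groups}. Weight decay splits over the irreducible representations of any finite group. The analogue of Theorem~\ref{thm:346} would require the minimum-norm algorithms for matrix multiplication.

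\appendix
\section{Weight Decay Decoupling (Proof)}
\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Expand $f(x,y)-\Delta_{x+y}$ in the orthonormal basis $\phi_{k_1}(x)\phi_{k_2}(y)\bar\phi_k$. When $k_1,k_2,k\ne0$, the squares $\va_j^2$ and $\vb_j^2$ do not contribute, and the coefficient is $e_{k_1k_2k}$. The terms with $k_2=0$ sum to $U_x$. Parseval's identity gives the first claim. For the second, keep only the four triples $(\pm k,\pm k,k)$ for each $k\neq0$. They are distinct because $d$ is odd.
\end{proof}

\section{Optimal Solutions at a Single Frequency (Proof)}
\subsection{An inequality for all widths}
Consider a slice with $r:=[abc]\ne0$. Define
\begin{gather*}
m_j=|a_jb_jc_j|,\quad M=\sum_jm_j,\quad \mu_j=m_j/M,\quad W=\sum_jm_j^{2/3},\quad N^2=|r|^2+\sum_{r'\in\Rc}|r'|^2,\\
\rho=|r|/M\in(0,1],\qquad S=(N^2-|r|^2)/M^2,\qquad X^2=\rho^{-2}-1,\qquad u=S+X^2 .
\end{gather*}
By AM--GM, $\|\zeta\|^2\ge3W$.

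\begin{lemma}\label{lem:key}
We have $3\sum_j\mu_j^2\le1+\frac{14}{15}u$. With $W_0:=(3|r|^4/N^2)^{1/3}$,
\begin{equation}\label{eq:ratio}
\frac{W^3}{W_0^3}=\Big[\Big(\sum_j\mu_j^{2/3}\Big)^3\sum_j\mu_j^2\Big]\cdot\frac{(\rho^2+S)/\rho^4}{3\sum_j\mu_j^2}.
\end{equation}
The first factor is at least $1$, and the second is at least $(1+u)/(1+\frac{14}{15}u)$. In particular $W\ge W_0$.
\end{lemma}
\begin{proof}
Discard the nodes with $m_j=0$, and rotate all $c_j$ by a common phase so that $r>0$. Write $a_jb_jc_j=m_j\ee^{\ii\varphi_j}$ with $|\varphi_j|\le\pi$. Let $\E$ denote the average with weights $\mu_j$, so that $\E\cos\varphi=\rho$. The vector
\[
v_j=\ee^{-\ii\varphi_j/3}\,(\bar a_jb_jc_j,\ a_j\bar b_jc_j,\ a_jb_j\bar c_j)/m_j
\]
has entries of modulus one and product one. Any three such numbers $\alpha,\beta,\gamma$ satisfy
\[
3+2\Re(\alpha+\beta+\gamma)=|1+\alpha+\bar\beta|^2\ge0.
\]
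Applied to the entrywise product of $v_i$ and $\bar v_j$, this gives $\Re v_j^*v_i\ge-\frac32$. Hence $\|\E v\|^2\ge3\sum\mu_j^2-\frac32(1-\sum\mu_j^2)$, that is,
\begin{equation}\label{eq:pair}
3\sum_j\mu_j^2\le1+\tfrac23\|\E v\|^2 .
\end{equation}

Let $t=|\ee^{\ii\varphi/3}-1|\le1$. The triangle inequality gives $\|\E v\|\le\sqrt S+\sqrt3\,\E t$. By the triple-angle formula, $h:=|\ee^{\ii\varphi}-1|=3t-t^3\ge2t$, so $t=(h+t^3)/3\le h/3+h^2/12$. Put $Y^2=\E h^2=2(1-\rho)$. Then $\E t\le\frac Y3(1+\frac Y4)$. Also $Y^2\le\rho X^2$ and $\rho=1-Y^2/2$. Therefore
\[
3(\E t)^2\le\tfrac13X^2\big(1-\tfrac{Y^2}2\big)\big(1+\tfrac Y4\big)^2\le\tfrac13X^2\ee^{(Y-Y^2)/2}\le\tfrac13\ee^{1/8}X^2\le\tfrac25X^2 .
\]
Cauchy--Schwarz now gives $\|\E v\|^2\le\frac75u$, and the first claim follows from Eqn.~\ref{eq:pair}. Eqn.~\ref{eq:ratio} follows from the definitions. Its first factor is at least $1$ by H\"older's inequality, and $(\rho^2+S)/\rho^4\ge\rho^{-2}+S=1+u$.
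\end{proof}

\subsection{Order 3}
\begin{proof}[Proof of Theorem~\ref{thm:triad}]
\textbf{The scalar problem}. For $s,\eta>0$, we have $g_\eta(s)<g_\eta(0)=1/\eta$ if and only if $3^{4/3}\eta<(2-s)s^{1/3}$. The right side has its maximum $3^{4/3}\eta_*$ at $s=\frac12$. So $\Phi(\eta)=1/\eta$ for $\eta\ge\eta_*$, and for $\eta>\eta_*$ it is attained only at $0$.

Let $0<\eta\le\eta_0$. On $[\frac12,\infty)$ we have $g_\eta''\ge2/\eta-2/(3\eta_*)>4$ and $g_\eta'(s_\eta)=0$. For $s\le\frac12$, the identity
\[
g_\eta(s)-1/\eta=\big(g_{\eta_*}(s)-1/\eta_*\big)-(2s-s^2)(1/\eta-1/\eta_*)
\]
shows that $g_\eta(s)\ge g_\eta(\frac12)$. Moreover $s_\eta\ge s_{\eta_0}>\frac12$, and $1/\eta-\Phi(\eta)$ is nonincreasing in $\eta$. Thus $\Phi(\eta)=g_\eta(s_\eta)$ and
\begin{equation}\label{eq:scalar}
g_\eta(s)-\Phi(\eta)\ge\kappa\min\{1,(s-s_\eta)^2\},\qquad 1/\eta-\Phi(\eta)\ge\kappa .
\end{equation}

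\textbf{The minimum}. A triad of strength $s$ has $F_\eta=g_\eta(s)$. A slice with $r=0$ has $F_\eta\ge1/\eta+\|\zeta\|^2$. Otherwise put $\theta=|r|^2/N^2\in(0,1]$ and $s=N^2/|r|$. Then $|r|=\theta s$, $N^2=\theta s^2$ and $W_0=3^{1/3}\theta s^{2/3}$. Since $F_\eta=(1-2\Re r+N^2)/\eta+\|\zeta\|^2$, the difference $\varepsilon:=F_\eta(\zeta)-\Phi(\eta)$ equals
\begin{equation}\label{eq:five}
(1-\theta)\Big(\frac1\eta-\Phi\Big)+\theta\big(g_\eta(s)-\Phi\big)+\frac{2(|r|-\Re r)}{\eta}+3(W-W_0)+\big(\|\zeta\|^2-3W\big).
\end{equation}
All five terms are nonnegative. When $\eta=0$ and $F_0<\infty$, we have $r=\theta=s=1$, and only the last two terms are present. This proves everything except the distance bound.

\textbf{Stability of the magnitudes}. Since $\|\zeta\|^2\le3^{4/3}+\varepsilon$, it suffices to treat $\varepsilon$ below a small constant. Then $r\ne0$, and Eqns.~\ref{eq:scalar} and~\ref{eq:five} give
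\[
r=s_\eta+O(\sqrt\varepsilon),\qquad W^3/W_0^3=1+O(\varepsilon),\qquad\|\zeta\|^2-3W=O(\varepsilon).
\]
Both factors in Eqn.~\ref{eq:ratio} are therefore $1+O(\varepsilon)$. It follows in turn that $u=O(\varepsilon)$, that $3\sum\mu_j^2=1+O(\varepsilon)$, and that $(\sum\mu_j^{2/3})^3=3+O(\varepsilon)$. Put $t_j=(3\mu_j)^{1/3}$. Each of $\sum t_j^2$, $\sum t_j^3$ and $\sum t_j^6$ is $3+O(\varepsilon)$, so
\[
\sum_jt_j^2(t_j-1)^2(t_j^2+2t_j+3)=\sum_j(t_j^6-4t_j^3+3t_j^2)=O(\varepsilon).
\]
Hence $\sum_j\min\{t_j^2,(t_j-1)^2\}=O(\varepsilon)$. As $\sum t_j^2=3+O(\varepsilon)$, exactly three nodes have $t_j>\frac12$. They have $t_j=1+O(\sqrt\varepsilon)$, and the others have $\sum t_j^2=O(\varepsilon)$.

Note that $M=|r|/\rho=s_\eta+O(\sqrt\varepsilon)$. The total slack in AM--GM is $O(\varepsilon)$, so the other nodes have total squared norm $O(\varepsilon)$. On the three main nodes, apply
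\[
x^3+y^3+z^3-3xyz=\tfrac12(x+y+z)\big((x-y)^2+(y-z)^2+(z-x)^2\big)
\]
to $|a_j|^{2/3},|b_j|^{2/3},|c_j|^{2/3}$. It shows that all their entries have modulus $(s_\eta/3)^{1/3}+O(\sqrt\varepsilon)$.

\textbf{Stability of the phases}. We have $1-\rho=O(\varepsilon)$ and $\arg r=O(\sqrt\varepsilon)$, so $\arg(a_jb_jc_j)=O(\sqrt\varepsilon)$ on the three nodes. After a move of length $O(\sqrt\varepsilon)$ and a common rescaling, the slice consists of three triples with entries of modulus one and product one. The bound $S=O(\varepsilon)$ then says that $\sum a_j^2$, $\sum b_j^2$ and $\sum c_j^2$ are $O(\sqrt\varepsilon)$.

If three numbers of modulus one have sum $O(\sqrt\varepsilon)$, then any two have a sum of modulus $1+O(\sqrt\varepsilon)$, so they are at angle $2\pi/3+O(\sqrt\varepsilon)$. Order the nodes so that $a_j^2=a_0^2\omega^{2j}+O(\sqrt\varepsilon)$. Then $b_j^2=b_0^2\omega^{\pm2j}+O(\sqrt\varepsilon)$. The minus sign would make $c_j^2=(a_jb_j)^{-2}$ nearly constant, which is impossible. Thus the slice is within $O(\sqrt\varepsilon)$ of $\cT_\eta$.
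\end{proof}

\subsection{Orders 4 and 6}
\begin{proof}[Proof of Theorem~\ref{thm:346}]
The first row is Theorem~\ref{thm:triad} with $\eta=0$. Let $m\in\{4,6\}$.

\textbf{Lower bound}. Let $A$ be the $2\times q$ matrix with columns $u_j=|c_j|^{1/2}(a_j,b_j)^\top$. Let $\Gamma$ be diagonal with entries $c_j/|c_j|$, taken to be $1$ when $c_j=0$. Put $\Sigma=AA^*$ and $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The constraints give
\[
A\Gamma A^\top=\sigma,\qquad A\bar\Gamma A^\top=0,\qquad\text{and, if }m=6,\quad A\Gamma A^*=0 .
\]
We use the Cauchy--Binet inequality $|\det BD^*|^2\le\det BB^*\det DD^*$. Applied to the first constraint, it gives $\det\Sigma\ge1$. Form the $m\times q$ matrix
\[
V=\begin{pmatrix}A\\\bar A\Gamma\end{pmatrix}\quad(m=4),\qquad V=\begin{pmatrix}A\\A\Gamma\\\bar A\Gamma\end{pmatrix}\quad(m=6).
\]
In both cases the first two rows are orthogonal to the remaining rows. For $m=4$, this gives $\det VV^*=(\det\Sigma)^2\ge1$. For $m=6$, let $Q=\bar A-TA$ be the component of the rows of $\bar A$ orthogonal to the rows of $A$. Then $\det VV^*=(\det\Sigma)^2\det QQ^*$. Since $A\Gamma Q^*=\sigma$, we have $\det\Sigma\det QQ^*\ge1$, and again $\det VV^*\ge1$.

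The columns $v_j$ of $V$ satisfy $\|v_j\|^2/m=\|u_j\|^2/2$. By AM--GM, Jensen's inequality for the diagonal entries of $V^*V$, and AM--GM for the eigenvalues of $VV^*$,
\[
\|\zeta\|^2\ge3\sum_j\big(\|v_j\|^2/m\big)^{2/3}\ge3m^{-2/3}\tr\big[(VV^*)^{2/3}\big]\ge3m^{1/3}.
\]

\textbf{Equality}. The three inequalities force, respectively, that $|a_j|^2+|b_j|^2=2|c_j|^2$, that $V^*V$ is diagonal, and that $VV^*=I$. So there are exactly $m$ nonzero nodes, and their columns are orthonormal. Since $\Sigma=I$,
\[
\|A\Gamma-\sigma\bar A\|_F^2=4-2\Re\tr(A\Gamma A^\top\sigma)=0 .
\]
Hence $a_jc_j/|c_j|=\bar b_j$. After scaling by $m^{1/3}$, each nonzero node has entries of modulus one and product one. Up to the sign of $(a_j,b_j)$, it is determined by the pair $(\psi_j,c_j)$, where $\psi_j=b_j/a_j$.

Up to a scalar and a fixed permutation of coordinates, $v_j=(1,\psi_j)\otimes h(c_j)$. Here $h(c)=(1,c^2)$ for $m=4$ and $h(c)=(1,c,c^2)$ for $m=6$. We have $h(c)\perp h(c')$ exactly when $c'/c=\pm\ii$ for $m=4$, or $c'/c=\omega^{\pm1}$ for $m=6$. So each $h(c)$ lies in exactly one orthogonal basis of vectors of this form. As in the classification of product bases \citep{mcnulty}, there are two cases.
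\begin{itemize}
\item[(A)] All $\psi_j$ lie in one pair $\{\psi,-\psi\}$. Nodes with equal $\psi_j$ have orthogonal $h(c_j)$. So each sign occurs $m/2$ times and carries an orthogonal basis.
\item[(B)] At least two such pairs occur. Nodes from different pairs have orthogonal $h(c_j)$, and this relation connects all nodes. So all $h(c_j)$ lie in one basis. A basis vector can be used by at most two nodes, which must have opposite $\psi_j$. Hence each is used exactly twice.
\end{itemize}
In the coordinates $(\psi,c)$, the building blocks are
\[
\vz_\nu=\{(1,1),(-1,-\bar\nu^2)\},\quad \vz_\xi=\{(1,1),(-\ii\bar\xi^2,\ii)\},\quad \vz_{\syn,\alpha\beta}=\{(1,1),(\bar\alpha^2,\omega),(\bar\beta^2,\bar\omega)\}.
\]
For $m=6$, case (A) is therefore $\vz_\nu*\vz_\syn$ and case (B) is $\vz_{\nu=\ii}*\vz_{\syn,\alpha\beta}$, up to equivalence.

For $m=4$, we also have the constraints $[\bar abc]=[a\bar bc]=0$, which read $\sum\psi_jc_j=\sum\bar\psi_jc_j=0$. In case (A), the nodes are $(\psi,c_1),(\psi,c_2),(-\psi,c_3),(-\psi,c_4)$, and $c_1+c_2=c_3+c_4\ne0$. This forces $\{c_1,c_2\}=\{c_3,c_4\}$. In case (B), the nodes are $(\psi,c_1),(-\psi,c_2),(\psi',c_3),(-\psi',c_4)$ with $\psi'\ne\pm\psi$. The two constraints form a nonsingular homogeneous system in $c_1-c_2$ and $c_3-c_4$, so both differences vanish. In either case the nodes have the form $(\pm\psi,c),(\pm\psi',\ii c)$, which is equivalent to $\vz_{\nu=\ii}*\vz_\xi$.

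Conversely, on such slices the potentials in $\Rc\cup R_*$ are, up to scale and conjugation, the sums of $\psi^{\pm1}$, $\psi^{\pm1}c$, $\psi^{\pm1}c^2$ and $c^2$. Those in $\Rn$ are the sum of $c$. The required sums vanish on each listed family, and the squared norm is $3m^{1/3}$.
\end{proof}

\section{Global Minimizers (Proof)}
\subsection{Rigidity}
We prove a stronger form of Theorem~\ref{thm:rigid}, which is needed in Appendix~\ref{app:data}. For a permutation $\tau$ of the nonzero frequencies, let $\cI_\tau$ be the set of all triples $(\pm k,\pm k,k)$ and $(\pm k,\pm k,\tau(k))$ with $k\ne0$. Put
\begin{equation}\label{eq:sparse}
\cE'(\vz)=\max_\tau\frac1\eta\sum_{\iota\in\cI_\tau}|e_\iota|^2+\|\vz\|^2-(d-1)\Phi(\eta).
\end{equation}
By Lemma~\ref{lem:dec}, $\cE'\le\cE$.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}, with $\cE'$ in place of $\cE$]
Let $\varepsilon_k=F_\eta(\zeta_k)-\Phi(\eta)\ge0$. Then
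\[
\cE'=\|\zeta_0\|^2+\sum_{k\ne0}\varepsilon_k+\max_\tau\frac1\eta\sum_{\iota\in\cI_\tau\setminus\cI_{\mathrm{id}}}|e_\iota|^2\ge0 .
\]
Call $k$ \emph{good} if $\varepsilon_k\le\varepsilon_*$, a small constant. At most $\cE'/\varepsilon_*$ nonzero frequencies are not good. For good $k$, Theorem~\ref{thm:triad} gives a triad $\zeta_k^\circ\in\cT_\eta$ with $\|\zeta_k-\zeta_k^\circ\|^2\le C\varepsilon_k$. We choose $\zeta^\circ_{-k}=\overline{\zeta_k^\circ}$.

Suppose the triads of good frequencies $k$ and $k'\ne\pm k$ share a node, and write $s=s_\eta$. On the three nodes of $\zeta_k^\circ$, the vectors $(a_jb_j)$, $(\bar a_j\bar b_j)$ and $(a_j\bar b_j)$ are multiples of $(\epsilon_j\omega^{2j})$, $(\epsilon_j\omega^j)$ and $(\epsilon_j)$, for some signs $\epsilon_j$. They form an orthogonal basis of $\mathbb C^3$, and each has squared norm $3(s/3)^{4/3}$. Evaluated on the two triads, therefore,
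\[
|r_{k,k,k'}|^2+|r_{-k,-k,k'}|^2+|r_{k,-k,k'}|^2\ge3(s/3)^{4/3}(s/3)^{2/3}\ge\tfrac1{12}.
\]
Since $|\sum a_jb_jc_j|\le\|a\|\|b\|\|c\|$, these potentials are Lipschitz on bounded sets of slices, uniformly in the width. For small $\varepsilon_*$, the same sum evaluated on $\vz$ is at least $\frac1{24}$.

Join two good pairs $\{\pm k\}$ and $\{\pm k'\}$ when their triads share a node. Take a maximal matching, and let $\tau$ exchange matched pairs. As $\eta<1$, the matching has at most $24\cE'$ edges. Let $\cK$ consist of the good unmatched frequencies. Their triads are disjoint by maximality, so they form a skeleton $\vz^\circ$, and $d-1-|\cK|\le C\cE'$. Each omitted nonzero frequency has $\|\zeta_k\|^2\le3^{4/3}+\varepsilon_k$. Summing over frequencies gives $\|\vz-\vz^\circ\|^2\le C\cE'$.
\end{proof}

\subsection{The error of a skeleton cannot be cancelled by small weights}
\begin{lemma}\label{lem:out}
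Let $\vz^\circ$ be a skeleton on $|\cK|\ge d/2$ frequencies, and let $\|\vz-\vz^\circ\|^2\le D$ with $1\le D\le d$. For $H\ge1$, the set $X_H=\{x:\max_j|\va_j(x)|\le H\}$ satisfies
\[
|X_H|\le C\Big(\sqrt{d\,\E_x\|U_x\|^2}+\sqrt{dD}+HD\Big).
\]
\end{lemma}
\begin{proof}
\textbf{The test function}. Write $\sum_j\va_j^\circ(x)^2\vc_j^\circ=Y_x+K$, where $K$ is the average over $x$. Then $\|K\|\le2\sqrt d$ and
\[
Y_x=\sum_{k\in\cK}\big(A_k\phi_{2k}(x)+B_k\phi_{-2k}(x)\big)\bar\phi_k,
\]
where $A_k=[aac]$ and $B_k=[\bar a\bar ac]$ are evaluated on $\zeta_k^\circ$. If $\epsilon_j$ are the signs of the $c$-entries of this triad, then $|A_k|=\frac s3|\sum\epsilon_j|$ and $|B_k|=\frac s3|\sum\epsilon_j\omega^{-j}|$. So $(|A_k|,|B_k|)$ is $(s,0)$ or $(s/3,2s/3)$. In both cases the coefficient of $\bar\phi_k$ has modulus in $[\frac16,1]$ for every $x$.

Put $h_j^\circ(x)=\langle Y_x,\vc_j^\circ\rangle$. For all $x$, $j$ and all real functions $g$,
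\begin{equation}\label{eq:Y}
\frac d{72}\le\|Y_x\|^2\le d,\quad |h_j^\circ(x)|\le2,\quad \E_x\langle Y_x,g\rangle^2\le4\|g\|^2,\quad\sum_j\langle g,\vc_j^\circ\rangle^2\le3\|g\|^2 .
\end{equation}
The third bound holds because $k\mapsto2k$ is injective. The second and fourth hold because each $\vc_j^\circ$ has norm at most one and involves one pair of frequencies, which it shares with two other nodes. We also have $|\va_j^\circ(x)|<2$ and $\|\vz\|^2,\|\vz^\circ\|^2\le Cd$.

\textbf{Removing a few output directions}. Let $\beta_j=\E_y\vb_j(y)$, so that $\sum\beta_j^2\le D$. Then
\[
2U_x=\sum_j\big(\va_j(x)^2+2\beta_j\va_j(x)\big)P\vc_j+K',\qquad K'=\sum_j\|\vb_j\|^2P\vc_j .
\]
Let $\Pi$ be the orthogonal projection onto the span of $K'$ and of all $P\vc_j$ with $|\beta_j|>1$. Its rank is at most $2D$. Put $h_j(x)=\langle(I-\Pi)Y_x,\vc_j\rangle$, which vanishes when $|\beta_j|>1$, and
\[
h_j':=h_j-h_j^\circ=\langle Y_x,(I-\Pi)(\vc_j-\vc_j^\circ)\rangle-\langle\Pi Y_x,\vc_j^\circ\rangle .
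\]
By Eqn.~\ref{eq:Y}, $\E_x\|\Pi Y_x\|^2\le4\operatorname{rank}\Pi$, and hence $\sum_j\E_x(h_j')^2\le8D+24\operatorname{rank}\Pi\le CD$.

\textbf{Testing}. For each $x$,
\begin{align*}
\|Y_x\|^2={}&2\langle U_x,(I-\Pi)Y_x\rangle-\langle Y_x,K\rangle-\sum_j\big(\va_j^2-(\va_j^\circ)^2\big)h_j^\circ\\
&-2\sum_{|\beta_j|\le1}\beta_j\va_j(h_j^\circ+h_j')-\sum_j\va_j^2h_j' .
\end{align*}
Multiply by $\mathbb I(x\in X_H)$ and average over $x\in G$. The left side is at least $|X_H|/72$. We bound the five terms on the right by Cauchy--Schwarz. The first is at most $2\sqrt{d\,\E\|U_x\|^2}$, and the second is at most $4\sqrt d$. The third is at most $2\|\vz-\vz^\circ\|\|\vz+\vz^\circ\|\le C\sqrt{dD}$. The fourth is at most $C\sqrt D\|\vz\|\le C\sqrt{dD}$. For the fifth, on $X_H$ we have
\[
\va_j^2\le2(\va_j^\circ)^2+2(\va_j-\va_j^\circ)^2\le4|\va_j^\circ|+2(H+2)|\va_j-\va_j^\circ| ,
\]
so it is at most $C\sqrt{dD}+CHD$.
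\end{proof}

\subsection{The main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eta>\eta_*$, Lemma~\ref{lem:dec} and Theorem~\ref{thm:triad} give $J_\eta(\vz)>(d-1)/\eta=J_\eta(0)$ whenever $\vz\ne0$.

Let $\eta\le\eta_0$. A minimizer exists because $J_\eta$ is coercive and lower semicontinuous. Eqn.~\ref{eq:hybrid} with $s=s_\eta$ shows that its excess satisfies $\cE\le Cd^{2/3}$. Theorem~\ref{thm:rigid} then gives (b). It follows that $\|\vz\|^2=3^{4/3}s_\eta^{2/3}d+O(d^{5/6})$, and $L=\eta(J_\eta-\|\vz\|^2)$ gives the formula for $\ell$.

Let $D=\max\{1,C\cE\}$, with $C\ge1$ from Theorem~\ref{thm:rigid}. By Lemma~\ref{lem:dec}, $\E\|U_x\|^2\le\eta\cE\le D$. For large $d$, Lemma~\ref{lem:out} applies and gives
\begin{equation}\label{eq:X}
|X_H|\le C\big(\sqrt{dD}+HD\big).
\end{equation}
On the other hand, $\E_x\sum_j(\va_j(x)-\va_j^\circ(x))^2\le D$. By Markov's inequality,
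\begin{equation}\label{eq:markov}
|G\setminus X_H|\le dD/(H-2)^2\qquad(H>2).
\end{equation}

Take $H=2+\sqrt{2D}$. Then $d/2\le|X_H|\le C(\sqrt{dD}+D^{3/2})$, so $D\ge\kappa d^{2/3}$. For large $d$, this is the lower bound in (a).

For (c), take $H=\kappa\epsilon d^{1/3}$ in Eqn.~\ref{eq:X}. This gives $|X_H|\le C(d^{5/6}+\kappa\epsilon d)\le\epsilon d/2$ when $\kappa$ is small and $d$ is large. Then take $H=2+\sqrt{2D/\epsilon}$ in Eqn.~\ref{eq:markov}. The claim for $\vb_j$ follows by symmetry.

For (d), clipping at $H=\kappa d^{1/3}\ge2$ does not increase the distance to $\vz^\circ$, and the clipped network has $X_H=G$. Lemma~\ref{lem:out} applied to it gives $d\le C(\sqrt{dL}+d^{5/6}+\kappa d)$. For small $\kappa$ and large $d$, we get $L/d\ge1/(4C^2)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:aligned}]
At zero loss, Lemma~\ref{lem:dec} shows that every slice with $k\neq0$ has $[abc]=1$ and 0-set $\Rc$. In an aligned network, $\va_j^2$ involves only the frequencies $0$ and $\pm2k$, where $k$ is the frequency of node $j$, and $\vb_j$ has mean zero. Since doubling is injective, the coefficients of $\phi_{2k}(x)\phi_0(y)\bar\phi_{\pm k}$ in $f$ are $\frac12[aac]$ and $\frac12[aa\bar c]$, evaluated on $\zeta_k$. They must vanish, and likewise for $b$. So each slice has 0-set $\Rc\cup R_*$, and Theorem~\ref{thm:346} gives the lower bound.

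For the upper bound, place $4^{-1/3}\vz_{\nu=\ii}*\vz_\xi$ on each pair $\{k,-k\}$, using disjoint nodes. Only $\Rn$ is violated, so $f(x,y)=\Delta_{x+y}+K$ for a fixed mean-zero function $K$ with $\|K\|^2=O(d)$. Pick any $k\ne0$, and add the two nodes $(t\Re\phi_k,0,-2K/t^2)$ and $(t\Im\phi_k,0,-2K/t^2)$. Together they output $-K$. For $t=d^{1/6}$, their squared norm is $t^2+8\|K\|^2/t^4=O(d^{1/3})$.

Finally, Eqn.~\ref{eq:hybrid} with $s=1$ beats the lower bound when $(d-2)^2/d>2(4^{1/3}-3^{1/3})^{-3}\approx654.0$. This holds for all $d\ge659$.
\end{proof}

\section{Training on Part of the Table (Proof)}\label{app:data}
Put $\chi_{xy}=w_{xy}-1$ and $\delta=\log d/(p^2d)$. The hypothesis of Theorem~\ref{thm:data}(a) says that $\delta\to0$.

We use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|\le B$, and suppose that $\|\sum\E Z_iZ_i^*\|$ and $\|\sum\E Z_i^*Z_i\|$ are at most $v$. Then $\Pr(\|\sum Z_i\|\ge t)\le2d\exp(-t^2/(2v+2Bt/3))$.

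\begin{lemma}\label{lem:rand}
If $\delta\to0$, then with probability tending to one, for all functions $g,h$ on $G$:
\begin{enumerate}
\item[(i)] The averages of $w$ with $x$, $y$ or $x+y$ held fixed are all $1+o(1)$.
\item[(ii)] $|\E_{x,y}\chi_{xy}g(x)h(y)|^2\le Cp\delta\,\|g\|^2\|h\|^2$.
\item[(iii)] If $g,h$ are real, then $\sum_k|\E_{x,y}\chi_{xy}g(x)h(y)\phi_k(x\pm y)|^2\le C\sqrt\delta\,\|g\|^2\|h\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Chernoff's bound, since $pd\gg\log d$. Part (ii) follows from matrix Bernstein with $B=1/p$ and $v=d/p$.

For (iii), it suffices to treat the plus sign. By Parseval, the sum equals $\E_u\big(\E_x\chi_{x,u-x}g(x)h(u-x)\big)^2$. Expand the square with a second variable $x'$, and substitute $u=x+x'+t$. We obtain
\[
\E_t\E_{x,x'}M^t_{xx'}\,g_t(x)g_t(x'),\qquad M^t_{xx'}=\chi_{x,x'+t}\,\chi_{x',x+t},\quad g_t(x)=g(x)h(x+t).
\]
Since $\E_t\|g_t\|^2=\|g\|^2\|h\|^2$, this is at most $d^{-1}\max_t\|M^t\|\,\|g\|^2\|h\|^2$. Each $M^t$ is symmetric, with entries bounded by $p^{-2}$. Its entries above the diagonal are independent and centered, with variance at most $p^{-2}$. Matrix Bernstein and a union bound over $t$ give
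\[
\max_t\|M^t\|\le C\big(\sqrt{d\log d}/p+\log d/p^2\big)\le Cd\sqrt\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}(a)]
We work on the event of Lemma~\ref{lem:rand}. By (i) and Eqn.~\ref{eq:hybrid}, a minimizer $\vz$ has $\hat J_\eta(\vz)\le d\,\Phi(\eta)+o(d)$. In particular, $\hat L$ and $\|\vz\|^2$ are $O(d)$.

\textbf{Truncation}. Let $\Lambda=\delta^{-1/8}\to\infty$. Call node $j$ \emph{heavy} if $\|\va_j\|^2+\|\vb_j\|^2>\Lambda$, and \emph{light} otherwise. Let $\Pi$ be the orthogonal projection onto the span of the $P\vc_j$ of heavy nodes and of the eigenvectors of $\sum_jP\vc_j\otimes P\vc_j$ with eigenvalue above $\Lambda$. Its rank is $O(d/\Lambda)=o(d)$.

Replace $\vc_j$ by $\tilde\vc_j=(I-\Pi)P\vc_j$ to obtain a network $\tilde\vz$ with output $\tilde f=(I-\Pi)f$. Then $\tilde\vc_j=0$ on heavy nodes, and
\[
\sum_j\tilde\vc_j\otimes\tilde\vc_j\preceq\Lambda I,\qquad\|\vz\|^2=\|\tilde\vz\|^2+\|\vz-\tilde\vz\|^2 .
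\]
Since $\E_g\|\Pi\Delta_g\|^2=\operatorname{rank}\Pi$, part (i) gives
\begin{equation}\label{eq:trunc}
\hat L(\tilde\vz)\le\hat L(\vz)+\E\,w_{xy}\|\Pi\Delta_{x+y}\|^2\le\hat L(\vz)+o(d).
\end{equation}

Write $\tilde f=B(x,y)+A(x)+A'(y)$, where $B=\sum_j\va_j(x)\vb_j(y)\tilde\vc_j$ and $\E A'=0$. We have
\[
\E\,w\|B\|^2\le\frac\Lambda p\sum_{j\text{ light}}\|\va_j\|^2\|\vb_j\|^2\le C\Lambda^2d/p .
\]
By (i) and (ii), $\E\,w\|A+A'\|^2\ge\frac12(\E\|A\|^2+\E\|A'\|^2)$. Since $A+A'=(\tilde f-\Delta_{x+y})+\Delta_{x+y}-B$, we conclude that
\begin{equation}\label{eq:A}
\E\|A\|^2+\E\|A'\|^2\le C\Lambda^2d/p .
\end{equation}

\textbf{The sample controls the relevant potentials}. Let $R_k(x,y)$ be the coefficient of $\bar\phi_k$ in $\tilde f(x,y)-\Delta_{x+y}$. Fix any $\tau$. For $\iota=(k_1,k_2,k)\in\cI_\tau$, we have $e_\iota(\tilde\vz)=\E\,R_k\bar\phi_{k_1}(x)\bar\phi_{k_2}(y)$. Let $\hat e_\iota$ be the same average with the weight $w_{xy}$ inserted.

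Each output frequency $k$ occurs in at most eight triples. By (ii), the $w$-weighted Gram matrix of their input characters is $I+o(1)$. Bessel's inequality therefore gives
\[
\sum_{\iota\in\cI_\tau}|\hat e_\iota|^2\le(1+o(1))\hat L(\tilde\vz).
\]

Next we bound $\sum_\iota|\hat e_\iota-e_\iota(\tilde\vz)|^2$. Each input pair $(k_1,k_2)$ occurs in at most four triples and has $k_2=\pm k_1$. Using $\sum_j|\tilde c_{kj}|^2\le\Lambda$, Cauchy--Schwarz and (iii), the contribution of $B$ is at most
\[
\Lambda\sum_{j\text{ light}}\sum_{\iota\in\cI_\tau}\big|\E\,\chi_{xy}\va_j(x)\vb_j(y)\bar\phi_{k_1}(x)\bar\phi_{k_2}(y)\big|^2\le C\Lambda^2\sqrt\delta\,d=o(d).
\]
By (ii) and Eqn.~\ref{eq:A}, the contribution of $A$ and $A'$ is at most $C\Lambda^2\delta d=o(d)$. By (ii), that of the target is at most $Cp\delta d=o(d)$. Together with Eqn.~\ref{eq:trunc}, this gives $\sum_{\iota\in\cI_\tau}|e_\iota(\tilde\vz)|^2\le\hat L(\vz)+o(d)$, uniformly in $\tau$.

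\textbf{Conclusion}. For $\eta>0$, Eqn.~\ref{eq:sparse} now yields
\[
\cE'(\tilde\vz)+\|\vz-\tilde\vz\|^2\le\hat J_\eta(\vz)-(d-1)\Phi(\eta)+o(d)\le o(d).
\]
Theorem~\ref{thm:rigid}, in its form with $\cE'$, completes the proof in this case.

For $\eta=0$, we have $\hat L(\vz)=0$. Apply the same inequality with a fixed $\eta'\in(0,\eta_0]$. Its right side is at most $d(\Phi(0)-\Phi(\eta'))+o(d)$. As $\eta'\to0$, we have $\Phi(\eta')\to\Phi(0)$ and $s_{\eta'}\to1$, while the constant in Theorem~\ref{thm:rigid} stays fixed. It remains to let $\eta'\to0$ slowly and rescale the skeleton to strength one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}(b)]
Here $p^2d\to0$. For each label $g$, form a graph whose vertices are the $x$ with $(x,g-x)\in\Omega$. Join $x\ne x'$ if $(x,g-x')$ or $(x',g-x)$ lies in $\Omega$. Color the graph greedily, with color classes $S_0,S_1,\dots$

For each nonempty class $S$, use the two nodes
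\[
\big(t\mathbf 1_S,\ t\mathbf 1_{g-S},\ \Delta_g/(2t^2)\big),\qquad\big(t\mathbf 1_S,\ -t\mathbf 1_{g-S},\ -\Delta_g/(2t^2)\big),\qquad t^6=d^2/|S| .
\]
They output $\mathbf 1_S(x)\mathbf 1_{g-S}(y)\Delta_g$, and their squared norm is at most $5|S|^{2/3}d^{-1/3}$. Since $S$ contains no edge, the only training pairs on which this output is nonzero are $(x,g-x)$ with $x\in S$. Summing over labels and classes gives a network with $\hat L=0$ and at most $2|\Omega|$ nodes.

A vertex in $S_i$ has at least $i$ neighbors. Given that $x$ is a vertex, the elements $x'\ne x$ are its neighbors independently, each with probability at most $2p^2$. Hence $\E|S_i|\le pd\,(2p^2d)^i/i!$. By Jensen's inequality, the expected squared norm of the network is at most
\[
5d^{2/3}(pd)^{2/3}\sum_{i\ge0}\big((2p^2d)^i/i!\big)^{2/3}=O\big(d\,(p^2d)^{1/3}\big)=o(d).
\]
By Markov's inequality, $\min\hat J_\eta=o(d)$ with probability tending to one. Every minimizer then has $\|\vz\|^2=o(d)$ and $\hat L=o(d)$. Finally, Lemma~\ref{lem:dec} and Theorem~\ref{thm:triad} give $J_{\eta_*}(\vz)\ge(d-1)/\eta_*$, so $L(\vz)\ge d-1-\eta_*\|\vz\|^2=d-o(d)$.
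\end{proof}

\end{document}
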